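\documentclass[onecolumn,a4paper,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Dof}{\mathsf{DoF}}
\newcommand{\Dmax}{\mathsf{DoF}_{\max}}
\newcommand{\bH}{\mathbf H}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Square-Root Law and a Sumset Formula\\ for Degrees of Freedom under Maximal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of freedom (DoF) of constant single-antenna interference channels are governed by entropies of linear combinations of independent random variables. We ask which communication problem the corresponding sumsets govern, and how much can be lost in passing from entropies to sumsets. Our setting is the real Gaussian channel with $K\ge3$ users, nonzero direct gains, and deterministic encoders that must be reliable for every tuple of messages. The first main result is that every channel with $D$ DoF under average error keeps at least $D^2/(16K^{3/2})$ DoF under this maximal-error criterion. DoF linear in $K$ therefore never fall below order $\sqrt K$. The exponent is optimal: for every $\varepsilon>0$, there are integer channel matrices whose linear DoF fall to $O(K^{1/2+\varepsilon})$. A fully connected channel with $K/2$ DoF loses nothing. The second main result is an exact formula for the maximal-error DoF in terms of sumset cardinalities and numbers of representations, with no exceptional set of channel matrices. We use it to find the maximal-error DoF of a three-user channel whose average-error DoF remain unknown.
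\end{abstract}

\section{Introduction}

Interference alignment yields $K/2$ degrees of freedom (DoF) in almost all constant $K$-user single-antenna interference channels (ICs) \cite{MGMK}, but strictly fewer if $K\ge 3$ and all channel coefficients are nonzero rational numbers \cite{EO}. Wu et al.\ \cite{WSV} accounted for both facts by a formula in terms of information dimension. Stotz and B\"olcskei \cite{SB} turned it into a formula in terms of Shannon entropies of linear combinations of independent discrete random variables. They used the analogy between such entropies and sumset cardinalities to design inputs and to explain why rational channels are hard.

In \cite{SB}, the sumsets serve as an analogy. We ask whether they describe a communication problem of their own. An entropy is determined by the typical combinations of the inputs, whereas a sumset records every combination. This points to the \emph{maximal} error criterion, under which a code must work for each tuple of messages. It also raises a quantitative question: does alignment of the typical combinations force any alignment of all combinations? The usual expurgation argument gives no answer, because separate encoders can discard messages but cannot discard individual message tuples.

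For finite-alphabet multi-user channels, the two error criteria have been known to differ since Dueck's work \cite{Dueck}. Ahlswede and Cai \cite{AC} determined the maximal-error region under list decoding for a class of deterministic multiple-access channels, and Levi et al.\ \cite{LVLE} compared zero and vanishing error in deterministic ICs. In multiple-access channels the difference disappears if encoders may randomize \cite{Cai} or suitably cooperate \cite{NEL}. These works do not address DoF, and we know of no earlier general lower bound on maximal-error DoF in terms of average-error DoF beyond what time sharing gives.

\paragraph*{Contributions}
Our first main result is such a bound, for $K\ge3$ and every channel matrix with nonzero diagonal. A channel with $\rho K$ DoF under average error has at least $\rho^2\sqrt K/16$ DoF under maximal error. For $\rho<1/6$ and large $K$, we exhibit integer matrices with at least $\rho K$ DoF that keep at most $\lceil 4K^{1/2+3\rho}\rceil$ of them. Hence no exponent larger than $1/2$ is valid for all $\rho>0$. For fully connected channels we also show that $K/2$ DoF are achievable under one criterion if and only if they are achievable under the other. The proofs rest on an entropy inequality which compares a short sum of arbitrarily dependent terms with a long sum of independent terms.

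Our second main result expresses the maximal-error DoF of every such matrix through sumsets. The formula allows Pl\"unnecke's inequality and additive energy to be used directly as converse tools. This gives the upper bound just mentioned. It also shows that the matrix $\bH_{-1}$, whose average-error DoF were placed between $1.13258$ and $4/3$ in \cite{SB}, has exactly one DoF under maximal error.

\paragraph*{Notation}
Logarithms are binary. We write $H(\cdot)$ for entropy, $h(\cdot)$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\|\cdot\|$ for the Euclidean norm. A discrete random variable takes finitely many values. A \emph{coupling} of given random variables is a jointly distributed family with the same marginals. The floor $\lfloor\cdot\rfloor$ acts on vectors componentwise. For sets, $\mathcal U+\mathcal V=\{u+v:u\in\mathcal U,v\in\mathcal V\}$ and $a\,\mathcal U=\{au:u\in\mathcal U\}$.

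\paragraph*{Outline of the paper}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:law} states the square-root law. Section~\ref{sec:prep} collects known facts. Section~\ref{sec:tools} develops the two tools behind the law, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:formula} states and proves the sumset formula. Section~\ref{sec:apps} applies it to integer matrices.

\section{System model}\label{sec:model}

Let $K\ge3$ and $\bH=(h_{ij})\in\mathbb R^{K\times K}$. Throughout the paper we assume $h_{ii}\ne0$ for all $i$, and we put $h_{\max}:=\max_{i,j}|h_{ij}|$. The matrix is \emph{fully connected} if none of its entries is zero. Receiver $i$ observes
\[
Y_i=\sqrt{\snr}\sum_{j=1}^K h_{ij}X_j+Z_i ,
\]
where the noise is standard Gaussian and independent across receivers and channel uses. All nodes know $\bH$.

A code of block length $n$ assigns to each message $\mu_j\in\{1,\dots,M_j\}$ of user $j$ a deterministic codeword $x_j(\mu_j)\in\mathbb R^n$ with $\|x_j(\mu_j)\|^2\le n$. Receiver $i$ has to decode $\mu_i$, and the sum-rate is $\frac1n\sum_j\log M_j$. For each message tuple, consider the probability that some receiver errs. The \emph{average error} is the mean of this probability over all tuples, and the \emph{maximal error} is its maximum. Let $C(\bH;\snr)$ and $C_{\max}(\bH;\snr)$ be the sum-capacities under vanishing average and maximal error, respectively, and set
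\[
\Dof(\bH):=\limsup_{\snr\to\infty}\frac{C(\bH;\snr)}{\frac12\log\snr},\qquad
\Dmax(\bH):=\limsup_{\snr\to\infty}\frac{C_{\max}(\bH;\snr)}{\frac12\log\snr}.
\]
We have $1\le\Dmax(\bH)\le\Dof(\bH)\le K$, where the first inequality comes from activating a single user.

\section{A square-root law for maximal-error DoF}\label{sec:law}

The first main result limits the cost of the maximal-error criterion.

\begin{theorem}\label{thm:law}
For every channel matrix $\bH$ as in Section~\ref{sec:model},
\begin{equation}\label{eq:law}
\Dmax(\bH)\ge\frac{\Dof(\bH)^2}{16K^{3/2}} .
\end{equation}
If $\bH$ is fully connected, then also
\begin{equation}\label{eq:full}
\Dmax(\bH)\ge\Dof(\bH)-8\sqrt K\left(\frac K2-\Dof(\bH)\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
This is the subject of Section~\ref{sec:proof}.
\end{IEEEproof}

Fully connected matrices satisfy $\Dof(\bH)\le K/2$ \cite{HMN}. For them, \eqref{eq:full} therefore shows that $\Dof(\bH)=K/2$ if and only if $\Dmax(\bH)=K/2$. In particular, $\Dmax(\bH)=K/2$ under Condition~($*$) of \cite[Thm.~1]{SB}, and thus for almost all $\bH$.

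The square root implicit in \eqref{eq:law} is unavoidable. Let $\mathbf G_g$ be the $K\times K$ matrix with diagonal entries $g$ and off-diagonal entries $1$.

\begin{theorem}\label{thm:sharp}
Let $\rho>0$ be such that $g:=\lceil4K^{1/2+3\rho}\rceil\le K$. Then
\[
\Dof(\mathbf G_g)\ge\rho K\qquad\text{and}\qquad\Dmax(\mathbf G_g)\le g .
\]
\end{theorem}
\begin{IEEEproof}
This is shown in Section~\ref{sec:apps}.
\end{IEEEproof}

Under the hypothesis of Theorem~\ref{thm:sharp}, the two theorems combine to
\begin{equation}\label{eq:sandwich}
\frac{\rho^2}{16}\sqrt K\;\le\;\inf_{\bH:\ \Dof(\bH)\ge\rho K}\Dmax(\bH)\;\le\;\big\lceil4K^{1/2+3\rho}\big\rceil .
\end{equation}
The infimum is therefore $K^{1/2+o(1)}$ whenever $\rho\to0$ and $\rho=K^{-o(1)}$ as $K\to\infty$. For $\rho=1/\log K$, the two sides of \eqref{eq:sandwich} differ by a factor $O(\log^2K)$.

\section{Preparatory material}\label{sec:prep}

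\subsection{Entropies of sums}

Independent discrete random variables $U,V,W$ in an abelian group satisfy $H(U)\le H(U+V)$ and the Kaimanovich--Vershik inequality \cite{KV}
\begin{equation}\label{eq:KV}
H(U+V+W)-H(U+V)\le H(U+W)-H(U).
\end{equation}
For our examples we need the achievability part of \cite[Thm.~3]{SB}. It states that, for all $\bH$ and all independent discrete real $W_1,\dots,W_K$ for which the denominator is positive,
\begin{equation}\label{eq:SB}
\Dof(\bH)\ge\frac{\sum_{i}I\big(W_i;\sum_jh_{ij}W_j\big)}{\max_iH\big(\sum_jh_{ij}W_j\big)} .
\end{equation}
The $i$-th term of the numerator equals $H(\sum_jh_{ij}W_j)-H(\sum_{j\ne i}h_{ij}W_j)$.

\subsection{Iterated sumsets}

Pl\"unnecke's inequality \cite[Sec.~6.5]{TV} states that, for finite non-empty sets $\mathcal P,\W\subseteq\mathbb R$ and every integer $g\ge1$, there is a non-empty $\mathcal X\subseteq\mathcal P$ with
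\begin{equation}\label{eq:Pl}
|\mathcal X+\underbrace{\W+\dots+\W}_{g\text{ terms}}|\le\left(\frac{|\mathcal P+\W|}{|\mathcal P|}\right)^{g}|\mathcal X| .
\end{equation}

\subsection{Counting}

A ball of radius $\beta\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,\beta)^n$. Centering a unit cube at each integer point shows that the ball contains at most $(\sqrt{2\pi e}\,(\beta+\frac12))^n\le(5\beta+3)^n$ such points.

We also use three facts about sequences of length $N$ over fixed finite alphabets \cite[Ch.~2]{CK}. There are polynomially many (joint) types. The sequences of type $P_X$ number $2^{NH(X)-O(\log N)}$. Given one sequence, at most $2^{NH(X|V)}$ sequences have joint type $P_{XV}$ with it.

\section{The two ingredients of the proof of Theorem~\ref{thm:law}}\label{sec:tools}

The idea of the proof is to take a good average-error code and to switch off all but about $\sqrt K$ users. In the worst case the remaining users' signals are dependent, so their interference adds up coherently. For bounded real summands, a coherent sum of $\sqrt K$ terms is no wider than a typical independent sum of $K$ terms, which the receivers were built to withstand. For general inputs no such notion of width is available, and the first ingredient replaces it by entropy. The second ingredient turns a bound on the worst-case ambiguity at each receiver into a maximal-error code.

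\subsection{Dependent sums versus independent sums}

\begin{lemma}\label{lem:key}
Let $U_1,\dots,U_q$, $q\ge2$, be independent discrete random variables in an abelian group, and let $S=U_1+\dots+U_q$. There are $\gamma_1,\dots,\gamma_q\ge0$ with
\begin{equation}\label{eq:gammasum}
\sum_{k=1}^q\gamma_k\le\frac{4\sqrt{q+1}}{q}\sum_{k=1}^q\big[H(S)-H(U_k)\big]
\end{equation}
such that the following holds. For every $\mathcal J\subseteq\{1,\dots,q\}$ and every coupling $(\tilde U_k)_{k\in\mathcal J}$ of $(U_k)_{k\in\mathcal J}$, taken independent of $S$,
\begin{equation}\label{eq:key}
H\Big(S-\sum_{k\in\mathcal J}\tilde U_k\Big)-H(S)\le\sum_{k\in\mathcal J}\gamma_k .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put
\[
\varepsilon_k:=I(U_k;S)=H(S)-H(S-U_k),\qquad \delta_k:=H(S)-H(U_k),
\]
and, with $s:=\lceil\sqrt{q-1}\rceil$, define $\gamma_k:=(s+1)\varepsilon_k+\delta_k/s$.

Let $T_k$ be a sum of $s$ independent copies of $U_k$. Take the $T_k$, the variable $S$, and the tuple $\tilde U=(\tilde U_k)_{k\in\mathcal J}$ to be independent. The variable $E:=S-\sum_{k\in\mathcal J}\tilde U_k$ is a function of
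\[
G:=\Big((T_k+\tilde U_k)_{k\in\mathcal J},\ S+\sum_{k\in\mathcal J}T_k\Big).
\]
Given $\tilde U$, the tuple $G$ is in bijection with $((T_k)_{k\in\mathcal J},S)$. Hence
\begin{align}
H(E)-H(S)&=I(\tilde U;E)\le H(G)-H(G\,|\,\tilde U)\nonumber\\
&\le\Big[H\Big(S+\sum_{k\in\mathcal J}T_k\Big)-H(S)\Big]+\sum_{k\in\mathcal J}\big[H(T_k+\tilde U_k)-H(T_k)\big].\label{eq:split}
\end{align}
The last expression does not depend on the coupling.

Apply \eqref{eq:KV} with $S-U_k$ in the role of $U$. It shows that adding a fresh copy of $U_k$ to an independent sum containing $S$ raises the entropy by at most $\varepsilon_k$. The first bracket in \eqref{eq:split} is thus at most $s\sum_{k\in\mathcal J}\varepsilon_k$.

Next fix $k$, and let $a_r$ be the entropy of a sum of $r$ independent copies of $U_k$. By \eqref{eq:KV}, the increments of $a_r$ are non-increasing. Moreover, $a_{s+1}\le H(S+T_k)\le H(S)+s\varepsilon_k$. It follows that
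\[
H(T_k+\tilde U_k)-H(T_k)=a_{s+1}-a_s\le\frac{a_{s+1}-a_1}{s}\le\varepsilon_k+\frac{\delta_k}{s},
\]
which proves \eqref{eq:key}.

It remains to verify \eqref{eq:gammasum}. By independence, $\sum_{k\ne l}\varepsilon_k\le I((U_k)_{k\ne l};S)=\delta_l$ for every $l$. Summation over $l$ gives $(q-1)\sum_k\varepsilon_k\le\sum_k\delta_k$, so
\[
\sum_k\gamma_k\le\frac{c_q}{q}\sum_k\delta_k,\qquad c_q:=q\left(\frac{s+1}{q-1}+\frac1s\right).
\]
We have $c_2=6\le4\sqrt3$. For $q\ge3$,
\[
c_q\le\frac{q}{q-1}\big(2\sqrt{q-1}+2\big)\le3\big(\sqrt{q-1}+1\big)\le4\sqrt{q+1}.
\]
\end{IEEEproof}

\begin{remark}
Suppose that the $U_k$ are identically distributed. Lemma~\ref{lem:key} then implies that any sum of $o(\sqrt q)$ dependent copies has entropy at most $(1+o(1))H(S)$. The exponent is optimal already for fair bits, where $H(S)=\frac12\log q+O(1)$ and $m$ copies can be coupled so that their sum is uniform on $\{0,\dots,m\}$. The closest statement we know is the Balog--Szemer\'edi--Gowers-type theorem of Borenstein and Croot \cite{BC}, which bounds short iterated sumsets by long restricted ones. The device of inserting an auxiliary iterated sum and optimizing its length is adapted from work of Gyarmati, Hennecart, and Ruzsa on sums and differences \cite{GHR}.
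\end{remark}

\subsection{From short lists to maximal-error codes}

As in the deterministic approximations of \cite{BT,AK}, we quantize each link separately. For $x\in\mathbb R^n$, put
\[
u_{ij}(x):=\lfloor\sqrt{\snr}\,h_{ij}x\rfloor\in\mathbb Z^n .
\]
Given sets $\B_1,\dots,\B_K\subseteq\mathbb R^n$, call $x_i\in\B_i$ \emph{compatible} with $v\in\mathbb Z^n$ if $v=\sum_ju_{ij}(x_j)$ for some $x_j\in\B_j$, $j\ne i$. Let $\Lambda_i$ be the largest number of elements of $\B_i$ compatible with a single $v$. Finally, set $\kappa:=\log(5K+13)$.

\begin{proposition}\label{prop:ach}
If $\B_1,\dots,\B_K$ are finite non-empty subsets of $\{x\in\mathbb R^n:\|x\|^2\le n\}$, then
\[
C_{\max}(\bH;\snr)\ge\frac1n\sum_{i=1}^K\log\frac{|\B_i|}{\Lambda_i}-K\kappa .
\]
\end{proposition}

The code has two phases. The first is a random list code in the manner of Elias \cite{Elias}. The second resolves the list. It exploits the fact, familiar from deterministic identification \cite{SPBD}, that a Gaussian channel supports pairwise distinguishable signals at arbitrarily high rates.

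\begin{IEEEproof}
\emph{First phase.} This phase has $nN$ channel uses, and transmitter $j$ sends an element of $\B_j^N$. Fix $i$. For $y\in\mathbb Z^{nN}$, let $\mathcal F(y)$ consist of those elements of $\B_i^N$ that are compatible, with respect to the sets $\B_j^N$, with some $v$ satisfying $\|v-y\|\le(K+2)\sqrt{nN}$. There are at most $2^{\kappa nN}$ such $v$, and compatibility is checked block by block. Therefore
\[
|\mathcal F(y)|\le(2^{\kappa n}\Lambda_i)^N .
\]
Also, $\mathcal F(y)$ is non-empty for at most $(2^{\kappa n}\prod_j|\B_j|)^N$ values of $y$.

Draw $M_i:=\lceil(2^{-\kappa n}|\B_i|/\Lambda_i)^N\rceil$ codewords independently and uniformly from $\B_i^N$. If $M_i>1$, the expected number of messages with codeword in $\mathcal F(y)$ is at most $2$. The probability that there are $N$ or more is then at most $2^N/N!$. By the union bound, for large $N$ there is a codebook for which every $\mathcal F(y)$ contains the codewords of at most $N$ messages. This is trivially true if $M_i=1$. Fix such a codebook for each $i$.

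Receiver $i$ lists the messages whose codewords lie in $\mathcal F(\lfloor Y_i\rfloor)$. If $x_1,\dots,x_K$ were sent and $v=\sum_ju_{ij}(x_j)$, all components of $\lfloor Y_i\rfloor-v-Z_i$ lie in $[-K,K]$. The list thus contains the correct message whenever $\|Z_i\|\le2\sqrt{nN}$. This event does not involve the messages, and its probability tends to $1$.

\emph{Second phase.} Fix $\theta>0$. Give each user a slot of length $N':=\lceil\theta N\rceil$ in which the other users are silent. Let $\eta:=|\B_i|^{-1/\theta}$. By comparison of volumes, a maximal $\eta\sqrt{N'}$-separated subset of the ball of radius $\sqrt{N'}$ in $\mathbb R^{N'}$ has at least $\eta^{-N'}\ge M_i$ points. User $i$ assigns distinct points of this subset to its messages and sends the point of its message. Receiver $i$ applies nearest-neighbor decoding within its list. If the list contains the correct message, the error probability is at most
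\[
N\exp\big(-\snr\,h_{ii}^2\eta^2N'/8\big).
\]
As $\eta$ does not depend on $N$, the maximal error tends to $0$ for $N\to\infty$. The power constraint holds, and the block length is $nN+KN'$. Letting first $N\to\infty$ and then $\theta\to0$ gives the claimed sum-rate.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:law}}\label{sec:proof}

Fix $\snr$ and $R<C(\bH;\snr)$. Take a code of block length $n$, and let $X_1,\dots,X_K\in\mathbb R^n$ be the codewords of independent uniform messages. By Fano's inequality, the code can be chosen so that $\sum_iI(X_i;Y_i)\ge nR$. Define
\[
U_{ik}:=u_{ik}(X_k),\qquad S_i:=\sum_{k\ne i}U_{ik},\qquad V_i:=U_{ii}+S_i ,
\]
and $I_i:=I(X_i;V_i)=H(V_i)-H(S_i)$.

The vector $Y_i-V_i$ is the sum of $Z_i$ and an independent vector in $[0,K]^n$. Hence
\[
I(X_i;Y_i\,|\,V_i)\le h(Y_i-V_i)-h(Z_i)\le\frac n2\log(1+K^2)\le n\kappa ,
\]
and consequently
\begin{equation}\label{eq:fano}
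\sum_iI_i\ge n(R-K\kappa).
\end{equation}
Since $\|V_i\|\le K(1+h_{\max}\sqrt{\snr})\sqrt n$, we also have
\begin{equation}\label{eq:L}
H(S_i)\le H(V_i)\le nL,\qquad L:=\log\big(5K(1+h_{\max}\sqrt{\snr})+3\big).
\end{equation}
Note that $L=\frac12\log\snr+O(1)$ as $\snr\to\infty$.

We first bound the information that reaches a receiver when only some users are active but their inputs are dependent. For each $i$, apply Lemma~\ref{lem:key} to the $q=K-1$ variables $(U_{ik})_{k\ne i}$, and denote the resulting numbers by $\gamma_{ik}$. Let $\mathcal J\subseteq\{1,\dots,K\}$, let $(\tilde X_k)_{k\in\mathcal J}$ be any coupling of $(X_k)_{k\in\mathcal J}$, and let $i\in\mathcal J$. Take $S_i$ independent of the coupling, and put
\[
\tilde V_i:=\sum_{k\in\mathcal J}u_{ik}(\tilde X_k),\qquad E_i:=S_i-\sum_{k\in\mathcal J\setminus\{i\}}u_{ik}(\tilde X_k).
\]
The pair $(\tilde X_i,\tilde V_i+E_i)$ has the same distribution as $(X_i,V_i)$. The entropy of $E_i$ given the entire coupling is $H(S_i)$. Thus
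\[
I_i\le I(\tilde X_i;\tilde V_i)+I(\tilde X_i;E_i\,|\,\tilde V_i)\le I(\tilde X_i;\tilde V_i)+H(E_i)-H(S_i),
\]
and \eqref{eq:key} yields, for every coupling,
\begin{equation}\label{eq:robust}
I(\tilde X_i;\tilde V_i)\ge r_i(\mathcal J):=I_i-\sum_{k\in\mathcal J\setminus\{i\}}\gamma_{ik}.
\end{equation}

We next pass from couplings to sets. Let $N$ be a multiple of $M_1\cdots M_K$. For $k\in\mathcal J$, let $\B_k\subseteq\mathbb R^{nN}$ be the set of concatenations of $N$ codewords of user $k$ whose type is the distribution of $X_k$. For $k\notin\mathcal J$, let $\B_k:=\{0\}$, so that $|\B_k|=\Lambda_k=1$. All these sets meet the power constraint.

The joint type of any tuple in $\prod_{k\in\mathcal J}\B_k$ is a coupling. So, if $i\in\mathcal J$ and $x\in\B_i$ is compatible with $v$, the joint type of $(x,v)$ is the distribution of $(\tilde X_i,\tilde V_i)$ under some coupling. By \eqref{eq:robust}, each such joint type accounts for at most $2^{N(H(X_i)-r_i(\mathcal J))}$ sequences $x$ for a given $v$. There are polynomially many joint types, and hence
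\[
\log\frac{|\B_i|}{\Lambda_i}\ge Nr_i(\mathcal J)-O(\log N).
\]
Proposition~\ref{prop:ach}, with $N\to\infty$, now gives $C_{\max}(\bH;\snr)\ge\frac1n\sum_{i\in\mathcal J}r_i(\mathcal J)-K\kappa$.

Finally, we average this bound over a random set $\mathcal J$ that contains each user independently with probability $p\in[0,1]$. With \eqref{eq:gammasum}, we obtain
\begin{equation}\label{eq:master}
n\big(C_{\max}(\bH;\snr)+K\kappa\big)\ge p\sum_iI_i-p^2\,\frac{4\sqrt K}{K-1}\sum_i\sum_{k\ne i}\big[H(S_i)-H(U_{ik})\big].
\end{equation}

\emph{Proof of \eqref{eq:law}.} By \eqref{eq:L}, each bracket in \eqref{eq:master} is at most $nL$. Inserting \eqref{eq:fano} and letting $R\to C(\bH;\snr)$, we get
\[
C_{\max}(\bH;\snr)\ge p\,C(\bH;\snr)-4p^2K^{3/2}L-2K\kappa .
\]
The single-user capacity bound gives $C(\bH;\snr)\le KL$, so we may choose $p=C(\bH;\snr)/(8K^{3/2}L)$. This yields the non-asymptotic bound
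\begin{equation}\label{eq:finite}
C_{\max}(\bH;\snr)\ge\frac{C(\bH;\snr)^2}{16K^{3/2}L}-2K\log(5K+13),
\end{equation}
valid for every $\snr$. Dividing by $\frac12\log\snr$ and taking the upper limit proves \eqref{eq:law}.

\emph{Proof of \eqref{eq:full}.} Let $\bH$ be fully connected. Given $U_{ik}$, each component of $U_{kk}$ can take at most $|h_{kk}/h_{ik}|+2$ values. Hence $I_k\le H(U_{kk})\le H(U_{ik})+nc$, with $c$ depending on $\bH$ only. Together with $H(S_i)=H(V_i)-I_i\le nL-I_i$, this gives
\[
\sum_i\sum_{k\ne i}\big[H(S_i)-H(U_{ik})\big]\le(K-1)\Big(nK(L+c)-2\sum_iI_i\Big).
\]
Insert this bound and \eqref{eq:fano} into \eqref{eq:master} with $p=1$, and let $R\to C(\bH;\snr)$. The result is
\[
C_{\max}(\bH;\snr)\ge(1+8\sqrt K)\big(C(\bH;\snr)-K\kappa\big)-4K^{3/2}(L+c)-K\kappa ,
\]
from which \eqref{eq:full} follows as before.\hfill\IEEEQED

\section{Maximal-error DoF in terms of sumsets}\label{sec:formula}

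For finite non-empty sets $\W_1,\dots,\W_K\subseteq\mathbb R$, define
\begin{equation}\label{eq:ell}
\Y_i:=\sum_{j=1}^Kh_{ij}\W_j,\qquad
\ell_i:=\max_{y}\Big|\Big\{w\in\W_i:\ y-h_{ii}w\in\sum_{j\ne i}h_{ij}\W_j\Big\}\Big| .
\end{equation}
Thus $\ell_i$ is the largest number of ways in which an element of $\Y_i$ splits into signal and interference. The second main result reads as follows.

\begin{theorem}\label{thm:formula}
For every channel matrix $\bH$ as in Section~\ref{sec:model},
\begin{equation}\label{eq:formula}
\Dmax(\bH)=\sup_{\W_1,\dots,\W_K}\frac{\sum_{i=1}^K\log\big(|\W_i|/\ell_i\big)}{\max_{i}\log|\Y_i|},
\end{equation}
where the supremum is over finite non-empty sets of real numbers that are not all singletons. Moreover, the upper limit defining $\Dmax(\bH)$ is a limit.
\end{theorem}

In \cite{SB}, Hochman's theorem \cite{Hoc} is used to place strings of symbols on the real line without losing entropy. Here we need control of every small interval. We obtain it from a random linear map, by an argument modeled on the list-decoding bound of Zyablov and Pinsker \cite{ZP}.

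\begin{lemma}\label{lem:embed}
Let $\Y_1,\dots,\Y_K\subseteq\mathbb R$ have at most $Q\ge2$ elements each, and let $t\ge1$ be an integer. There is a $c\in(0,1]$ with the following property. For every $m\ge1$ there is an $r\in[0,1]^m$ such that, for all $i$, the map $\phi(y):=\langle r,y\rangle$ is injective on $\Y_i^m$, and every closed interval of length
\[
\Delta_m:=c\,Q^{-m(1+1/t)}
\]
contains at most $Q^t$ points of $\phi(\Y_i^m)$.
\end{lemma}

\begin{IEEEproof}
Choose $r$ uniformly in $[0,1]^m$. Injectivity then holds almost surely. An affine subspace of dimension less than $t$ is parametrized by fewer than $t$ coordinates, so it contains fewer than $Q^t$ points of $\Y_i^m$. If the interval condition fails, there are therefore affinely independent $y_0,\dots,y_t$ in some $\Y_i^m$ with $|\phi(y_s-y_0)|\le\Delta_m$ for $s=1,\dots,t$.

Fix such a tuple. The matrix with rows $y_s-y_0$ has a nonsingular $t\times t$ submatrix. Its entries lie in the finite set $\Y_i-\Y_i$, so its determinant has modulus at least some $\sigma>0$ that does not depend on $m$, on $i$, or on the tuple. Conditioning on the other $m-t$ coordinates of $r$ shows that the $t$ inequalities hold with probability at most $(2\Delta_m)^t/\sigma$. There are at most $KQ^{m(t+1)}$ tuples. The total failure probability is thus at most $K(2c)^t/\sigma$, which is less than $1$ for small $c$.
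\end{IEEEproof}

The converse uses the maximal-error criterion only through the next lemma.

\begin{lemma}\label{lem:list}
Consider a code of block length $n$ and maximal error at most $1/4$. Fix $i$, $y\in\mathbb R^n$, and $\beta>0$. At most $(4\beta+8)^n$ messages $\mu_i$ occur in tuples $(\mu_1,\dots,\mu_K)$ with
\[
\Big\|\sqrt{\snr}\sum_jh_{ij}x_j(\mu_j)-y\Big\|\le\beta\sqrt n .
\]
\end{lemma}

\begin{IEEEproof}
Send such a tuple. By Markov's inequality, $\|Z_i\|\le2\sqrt n$ with probability at least $3/4$. With probability at least $1/2$, the output $Y_i$ therefore lies both in the decoding region of $\mu_i$ and in the ball of radius $(\beta+2)\sqrt n$ about $y$. The noise density is at most $(2\pi)^{-n/2}$, so this intersection has volume at least $(2\pi)^{n/2}/2$. As decoding regions are disjoint, there are at most $2(\sqrt e\,(\beta+2))^n\le(4\beta+8)^n$ such messages.
\end{IEEEproof}

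\begin{IEEEproof}[Proof of Theorem~\ref{thm:formula}]
Denote the supremum in \eqref{eq:formula} by $F$, and fix an integer $t\ge1$.

\emph{Achievability.} Given the sets $\W_j$, put $Q:=\max_i|\Y_i|$, and let $a>0$ bound the moduli of all elements of the $\W_j$. Apply Lemma~\ref{lem:embed}. For large $\snr$, let $m$ be the largest integer with $Kma/\sqrt{\snr}\le\Delta_m$. Then $\frac12\log\snr=m(1+1/t)\log Q+O(\log m)$.

We use Proposition~\ref{prop:ach} with $n=1$ and
\[
\B_j:=\frac1{ma}\,\phi(\W_j^m)\subseteq[-1,1].
\]
Since $\Y_j$ contains a translate of $h_{jj}\W_j$, the map $\phi$ is injective on $\W_j^m$, and $|\B_j|=|\W_j|^m$. Suppose that the strings $w_j\in\W_j^m$ produce the quantized output $v$ at receiver $i$. Then $y:=\sum_jh_{ij}w_j\in\Y_i^m$ satisfies $\sqrt{\snr}\,\phi(y)/(ma)\in[v,v+K]$. This confines $\phi(y)$ to an interval of length at most $\Delta_m$ and leaves at most $Q^t$ possibilities for $y$. Each of them leaves at most $\ell_i^m$ possibilities for $w_i$. Hence $\Lambda_i\le Q^t\ell_i^m$, and
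\[
C_{\max}(\bH;\snr)\ge m\sum_i\log\frac{|\W_i|}{\ell_i}-Kt\log Q-K\kappa .
\]
Letting $\snr\to\infty$ and then $t\to\infty$ shows that the lower limit of $C_{\max}(\bH;\snr)/(\frac12\log\snr)$ is at least $F$.

\emph{Converse.} We round an arbitrary code to a set whose linear combinations are small. The construction of this set starts from polynomials in the channel coefficients, as in \cite{MGMK,SB}, and uses the growth argument of \cite[Lem.~1]{Gul}.

For $d\ge1$, let $\mathcal A_d$ be the set of values at $(h_{ij})$ of all polynomials in $K^2$ variables with degree at most $d$ and coefficients in $\{0,\dots,K^d-1\}$. Then $\sum_jh_{ij}\mathcal A_d\subseteq\mathcal A_{d+1}$ for all $i$, and
\[
1\le\log|\mathcal A_d|\le\binom{K^2+d}{d}\,d\log K .
\]
The upper bound is polynomial in $d$, so $\log|\mathcal A_{d+1}|\le(1+1/t)\log|\mathcal A_d|$ for some $d$. Fix this $d$, put $Q:=|\mathcal A_d|$, and let $a$ bound the moduli of the elements of $\mathcal A_d$. In the rest of the proof, implied constants depend only on $\bH$ and $t$.

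Apply Lemma~\ref{lem:embed} with all sets equal to $\mathcal A_d$. For large $\snr$, let $m$ be the smallest integer with $\Delta_m\le1/\sqrt{\snr}$, so that
\begin{equation}\label{eq:m}
m(1+1/t)\log Q=\tfrac12\log\snr+O(1).
\end{equation}
By linearity of $\phi$, the set $\mathcal D:=\phi(\mathcal A_d^m)\subseteq[-ma,ma]$ satisfies
\begin{equation}\label{eq:small}
\Big|\sum_jh_{ij}\mathcal D\Big|\le Q^{m(1+1/t)}\qquad\text{for all }i .
\end{equation}
The set $\mathcal E:=\mathcal D+[0,\Delta_m]$ is a union of $Q^m$ intervals, and no point lies in more than $Q^t$ of them. Its Lebesgue measure is therefore at least $c\,Q^{-m/t-t}$.

Now take any code of block length $n$ and maximal error at most $1/4$. Let $\tau$ be uniform on the ball of radius $(ma+2)\sqrt n$ about the origin. For every codeword $x$, this ball contains $x-\mathcal E^n$, and hence
\[
\mathbb P[x-\tau\in\mathcal E^n]\ge\alpha^n,\qquad\alpha:=\frac{c\,Q^{-m/t-t}}{5(ma+2)} .
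\]
For each $j$ there are consequently a vector $\tau_j$ and a set $\mathcal M_j$ of at least $\alpha^nM_j$ messages such that, for $\mu\in\mathcal M_j$,
\[
x_j(\mu)\in\tau_j+w_j(\mu)+[0,\Delta_m]^n\quad\text{with some }w_j(\mu)\in\mathcal D^n .
\]
Put $\W_j:=w_j(\mathcal M_j)\subseteq\mathbb R^n$, and define $\Y_i$ and $\ell_i$ by \eqref{eq:ell}.

If $\sum_jh_{ij}w_j(\mu_j)=y$, the noiseless output at receiver $i$ is within $Kh_{\max}\sqrt n$ of the point $\sqrt{\snr}\,(y+\sum_jh_{ij}\tau_j)$. By Lemma~\ref{lem:list}, at most $b^n$ messages $\mu_i$ occur for a given $y$, where $b:=4Kh_{\max}+8$. It follows that $\ell_i\le b^n$. Fixing the other users' messages, it also follows that $w_i$ is at most $b^n$-to-one. Thus
\begin{equation}\label{eq:lowerW}
|\W_i|/\ell_i\ge M_i\,(\alpha/b^2)^n .
\end{equation}

Choose a linear functional on $\mathbb R^n$ that is injective on each of the finite sets $\W_i$ and $\Y_i$. It maps the $\W_j$ to sets of real numbers with the same $|\W_i|$, $|\Y_i|$, and $\ell_i$. By the definition of $F$ and by \eqref{eq:small},
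\[
\sum_i\log\frac{|\W_i|}{\ell_i}\le F\,nm(1+1/t)\log Q ,
\]
which holds trivially if all $\W_j$ are singletons. Combining this with \eqref{eq:lowerW}, we find
\[
\frac1n\sum_i\log M_i\le F\,m(1+1/t)\log Q+\frac{Km}{t}\log Q+O(\log m).
\]
The right-hand side does not depend on $n$, so it bounds $C_{\max}(\bH;\snr)$. By \eqref{eq:m}, we get $\Dmax(\bH)\le F+K/t$. Letting $t\to\infty$ finishes the proof.
\end{IEEEproof}

\section{Integer channel matrices and additive combinatorics}\label{sec:apps}

Theorem~\ref{thm:formula} makes two elementary properties of sets available for converse proofs. The first is that a dilate $g\W$ is contained in the $g$-fold sumset of $\W$. Independent sums have no such property, since $gW$ is in general an atypical value of a sum of $g$ independent copies of $W$. This difference is responsible for Theorem~\ref{thm:sharp}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
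We first show that $\Dmax(\mathbf G_g)\le g$ for every integer $g\ge1$. Given $\W_1,\dots,\W_K$, put $\mathcal P_0:=\{0\}$ and $\mathcal P_i:=\W_1+\dots+\W_i$. For $i<K$, \eqref{eq:Pl} provides a non-empty $\mathcal X\subseteq\mathcal P_{i-1}$ with
\[
|\mathcal X+g\W_i|\le\big(|\mathcal P_i|/|\mathcal P_{i-1}|\big)^g\,|\mathcal X| .
\]
A translate of $\mathcal X$ is contained in $\sum_{j\ne i}\W_j$. Each element of $\mathcal X+g\W_i$ therefore has at most $\ell_i$ representations, and $|\mathcal X+g\W_i|\ge|\mathcal X||\W_i|/\ell_i$. Hence
\[
|\W_i|/\ell_i\le\big(|\mathcal P_i|/|\mathcal P_{i-1}|\big)^g,\qquad i<K .
\]
Counting representations in $\Y_K=\mathcal P_{K-1}+g\W_K$ gives $|\W_K|/\ell_K\le|\Y_K|/|\mathcal P_{K-1}|$. The product of these bounds is
\[
\prod_{i=1}^K\frac{|\W_i|}{\ell_i}\le|\mathcal P_{K-1}|^{g-1}|\Y_K|\le|\Y_K|^g ,
\]
and Theorem~\ref{thm:formula} yields $\Dmax(\mathbf G_g)\le g$.

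Now let $g=\lceil4K^{1/2+3\rho}\rceil\le K$ and $Q:=\lfloor g/(2\sqrt K)\rfloor$. Then $Q\ge\max\{2,K^{3\rho}\}$. Let the $W_j$ be independent and uniform on $\{0,\dots,Q-1\}$. The interference $S:=\sum_{j\ne i}W_j$ has variance at most $KQ^2/12\le g^2/48$. By Chebyshev's inequality, $|S-\mathbb E[S]|\ge g/2$ with probability at most $1/12$. Outside this event, $W_i$ is recovered from $gW_i+S$ by rounding. The binary entropy of $1/12$ is less than $5/12$, so Fano's inequality gives
\[
I(W_i;gW_i+S)\ge\tfrac{11}{12}\log Q-\tfrac5{12}\ge\tfrac12\log Q\ge\tfrac32\rho\log K .
\]
On the other hand, $H(gW_i+S)\le\log((g+K)Q)\le\frac32\log K$. By \eqref{eq:SB}, $\Dof(\mathbf G_g)\ge\rho K$.
\end{IEEEproof}

The second property is that the number of additive coincidences among given sets, their additive energy, is unaffected by changes of sign.

\begin{proposition}\label{prop:signs}
If $|h_{ij}|=1$ for all $j\le i$, then $\Dmax(\bH)=1$, whatever the entries above the diagonal.
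\end{proposition}

\begin{IEEEproof}
Given $\W_1,\dots,\W_K$, let $e_i$ be the number of solutions of
\[
\sum_{j\le i}\pm(w_j-w_j')=0,\qquad w_j,w_j'\in\W_j ,
\]
for a fixed choice of signs, with $e_0:=1$. Exchanging $w_j$ and $w_j'$ shows that $e_i$ does not depend on this choice.

Fix $i$, and let $f(y)$ be the number of representations $y=\sum_{j<i}h_{ij}w_j$ with $w_j\in\W_j$. Then $\sum_yf(y)^2=e_{i-1}$. Fixing one element in each $\W_j$ with $j>i$ shows that, for every $y$, at most $\ell_i$ elements $w\in\W_i$ have $f(y-h_{ii}w)>0$. By the Cauchy--Schwarz inequality,
\[
e_i=\sum_y\Big(\sum_{w\in\W_i}f(y-h_{ii}w)\Big)^2\le\ell_i|\W_i|\,e_{i-1}.
\]
Thus $e_K\le\prod_i\ell_i|\W_i|$. A second application of the Cauchy--Schwarz inequality gives $e_K\ge\prod_i|\W_i|^2/|\Y_K|$. Therefore $\prod_i|\W_i|/\ell_i\le|\Y_K|$, and Theorem~\ref{thm:formula} gives $\Dmax(\bH)\le1$.
\end{IEEEproof}

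In particular, the matrix
\[
\bH_{-1}=\begin{pmatrix}1&0&0\\1&-1&0\\1&1&1\end{pmatrix}
\]
has $\Dmax(\bH_{-1})=1$, whereas $\Dof(\bH_{-1})\ge1.13258$ by \cite[Prop.~2]{SB}. In this channel, the entire DoF gain over time sharing depends on tolerating a vanishing fraction of bad message tuples.

\begin{remark}
The multiplicities $\ell_i$ in \eqref{eq:formula} matter. Replacing each entropy in the formula of \cite{SB} by the logarithm of a cardinality would put $|\Y_i|/|\sum_{j\ne i}h_{ij}\W_j|$ in the place of $|\W_i|/\ell_i$. The resulting expression bounds $\Dmax(\bH)$ from above but can exceed it. For $\bH_{-1}$, the sets $\W_1=\W_2=\{0,1,3\}$ and $\W_3=\{0,1\}$ give it the value $\frac13\log\frac{28}3>1$.
\end{remark}

\begin{remark}
Two quantities are not determined here. One is the exact exponent of $K$ in \eqref{eq:sandwich} for a fixed $\rho>0$. The other is the largest possible ratio $\Dof(\bH)/\Dmax(\bH)$ when $\Dof(\bH)$ is unrestricted. Theorem~\ref{thm:sharp} with $\rho=1/\log K$ shows that this ratio can reach order $\sqrt K/\log K$, while \eqref{eq:law} and $\Dmax(\bH)\ge1$ show that it never exceeds $4K^{3/4}$.
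\end{remark}

\begin{thebibliography}{99}

\bibitem{MGMK} A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{EO} R.~H. Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{WSV} Y.~Wu, S.~Shamai (Shitz), and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.

\bibitem{SB} D.~Stotz and H.~B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016; arXiv:1506.01866.

\bibitem{Dueck} G.~Dueck, ``Maximal error capacity regions are smaller than average error capacity regions for multi-user channels,'' \emph{Probl. Control Inf. Theory}, vol.~7, 1978.

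\bibitem{AC} R.~Ahlswede and N.~Cai, ``Seminoisy deterministic multiple-access channels: Coding theorems for list codes and codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~8, 2002.

\bibitem{LVLE} I.~Levi, D.~Vilenchik, M.~Langberg, and M.~Effros, ``Zero vs.\ $\varepsilon$ error in interference channels,'' arXiv:1307.6779, 2013.

\bibitem{Cai} N.~Cai, ``The maximum error probability criterion, random encoder, and feedback, in multiple input channels,'' \emph{Entropy}, vol.~16, no.~3, 2014.

\bibitem{NEL} P.~Noorzad, M.~Effros, and M.~Langberg, ``Can negligible cooperation increase network reliability?'' arXiv:1601.05769, 2016.

\bibitem{HMN} A.~H{\o}st-Madsen and A.~Nosratinia, ``The multiplexing gain of wireless networks,'' \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005.

\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3, 1983.

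\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

\bibitem{BC} E.~Borenstein and E.~Croot, ``On a certain generalization of the Balog--Szemer\'edi--Gowers theorem,'' \emph{SIAM J. Discrete Math.}, vol.~25, no.~2, 2011.

\bibitem{GHR} K.~Gyarmati, F.~Hennecart, and I.~Z. Ruzsa, ``Sums and differences of finite sets,'' \emph{Funct. Approx. Comment. Math.}, vol.~37, no.~1, 2007.

\bibitem{BT} G.~Bresler and D.~Tse, ``The two-user Gaussian interference channel: A deterministic view,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.

\bibitem{AK} M.~Anand and P.~R. Kumar, ``A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model,'' arXiv:1005.0167, 2010.

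\bibitem{Elias} P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{SPBD} M.~J. Salariseddigh, U.~Pereg, H.~Boche, and C.~Deppe, ``Deterministic identification over channels with power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, 2022.

\bibitem{Hoc} M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Ann. of Math.}, vol.~180, no.~2, 2014.

\bibitem{ZP} V.~V. Zyablov and M.~S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Peredachi Inf.}, vol.~17, no.~4, 1981.

\bibitem{Gul} R.~G\"ul, D.~Stotz, S.~A. Jafar, H.~B\"olcskei, and S.~Shamai (Shitz), ``Canonical conditions for $K/2$ degrees of freedom,'' arXiv:2006.02310, 2020.

\end{thebibliography}
\end{document}
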